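\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kw}{\mathsf{d}}
\newcommand{\Fell}{F^{\mathrm{ell}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Kernel-Based Learning of Parametric PDEs\\
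with Exponents Independent of the Number of Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the solution operator of an elliptic PDE with $P$ affine
parameters from $N$ random samples. For Szeg\"o kernel regression, Alberti,
Holzleitner, Rosasco and Santacesaria obtained the rate
$\exp(-\frac12N^{1/q})$, $q>2P$, and no fixed scalar kernel can raise the
exponent of $N$ above $1/P$. We pass this barrier with a kernel that also
depends on the training outputs. The estimator has no access to the
coefficients or to the source term, and needs no tuning for exact or Galerkin
data. With high probability, its uniform error is bounded by a power of the
Kolmogorov $n$-width of the solution set, where $n$ is proportional to $N/P$.
This improves the earlier rate under weaker hypotheses. For piecewise analytic
coefficients and sources on a polytope in $\R^d$, it gives the rate
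$\exp(-cN^{1/(2d)})$ for every $P$, and
$O(P(\log(2P)\log(P/\tau))^{2d})$ exact samples suffice for accuracy $\tau$.
\end{abstract}

\noindent\textbf{Keywords.} operator learning, data-dependent kernels,
parametric elliptic PDEs, Kolmogorov widths, learning rates

\smallskip
\noindent\textbf{AMS subject classifications.} 68Q32, 41A46, 65N30, 41A25

\section{Introduction}

Uncertainty quantification, design and control often require the solution of
one partial differential equation (PDE) for many values of its parameters.
Operator learning replaces most of these solves by a surrogate trained on a few
of them. Each training pair costs a solve, so the number of samples needed for
a given accuracy is a basic measure of efficiency.

Kernel methods perform well in this task \cite{BDHO} and admit a finite-sample
theory. Alberti, Holzleitner, Rosasco and Santacesaria \cite{AHRS} placed the
solution operator of an elliptic problem with $P$ affine parameters in a
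vector-valued Szeg\"o space. Their main theorem
\cite[Theorem~5.1(iii)]{AHRS} bounds the $L^2$ error of kernel ridge
regression, trained on $N$ random finite-element solutions with mesh size $h$,
by
\begin{equation}\label{eq:source}
C\Big[\exp\big(-\tfrac12N^{1/q}\big)+h\Big],\qquad q>2P,
\end{equation}
with high probability. The exponent deteriorates quickly with $P$, and a better
choice of scalar kernel can raise it at most to $1/P$. This leads to three
questions:
\begin{itemize}
\item Can a kernel exploit the fact that the outputs solve a linear equation,
when the equation itself is unknown?
\item Can random samples give a rate governed by the size of the solution set,
which may be small even if $P$ is large?
\item How must the number of samples grow with $P$?
\end{itemize}

Our first contribution is an estimator built from the product of a linear
kernel on the inputs, centered at the query point, and a linear kernel on the
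outputs. Like kernel ridge regression, it returns a linear combination of the
training outputs, but its weights depend on those outputs. It applies to the
inverse of any affine family of operators, and the optimal value of its
objective bounds the error at the query point.

Our second contribution is a finite-sample analysis in terms of Kolmogorov
widths. For any sampling distribution, of the order of $Pn$ samples give an
error comparable to the $n$-width at most inputs. If the distribution has a
density bounded below, a power of the width bounds the error at all inputs. The
order $Pn$ is optimal for general affine families.

Our third contribution concerns elliptic PDEs. Uniform ellipticity alone yields
a bound that is stronger than \eqref{eq:source} in both the rate and the norm.
For piecewise analytic data on a polytope in $\R^d$, the exponent is at least
$1/(2d)$, whatever the value of $P$. For the test problem of
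\cite[Section~7.2]{AHRS}, with $d=2$ and $P=10$, we obtain the exponent $1/4$,
while \eqref{eq:source} gives less than $1/20$.

These gains come from the equation satisfied by the target, and they do not
extend to arbitrary elements of the Szeg\"o space. Also, the bound with exponent
$1/(2d)$ contains the discretization error to an arbitrary power $\theta<1$,
rather than to the power one.

After a discussion of earlier work, Section~\ref{sec:setting} fixes the
setting. Section~\ref{sec:kernel} defines the estimator, and
Section~\ref{sec:widths} estimates the widths of elliptic solution sets. The
main results are stated in Section~\ref{sec:overview} and proved, together with
the lower bounds, in Section~\ref{sec:analysis}. Two auxiliary lemmas and the
width estimate for analytic data are proved in the appendices.

\subsection{Related work}

\paragraph{Analytic operators and kernels}
For fixed $P$, error estimates for analytic kernels in terms of the fill
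distance \cite{MN,RZ} lead, for random points, to the exponent $1/P$ up to a
logarithm. The widths of classes of holomorphic functions show that $1/P$ is
the limit of any guarantee based on holomorphy alone; see \cite{BN} for their
exact asymptotics. With infinitely many parameters of decaying importance,
polynomial methods attain algebraic rates that are optimal for such classes, up
to logarithms for independent samples \cite{ADM} and without them for selected
points \cite{BD}. We leave these classes by using the affine equation.

\paragraph{Reduced bases}
The widths of a solution set can decay much faster than the errors of
polynomial approximation in the parameters \cite{BC}; see also \cite{CD,LZ} for
general width estimates. Greedy reduced-basis methods inherit these rates
\cite{BCDDPW,DPW}, and random training sets for the greedy search are studied
in \cite{CDDN}. Such methods select their samples and use the operators of the
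equation to compute each prediction. Neural networks can emulate reduced or
spectral solvers \cite{KPRS,MS}, but these results concern expressivity and not
learning from samples.

\paragraph{Non-intrusive model reduction}
This is the closest line of work. Operator inference \cite{PW,MKW} fits reduced
affine operators to snapshots. For one parameter, minimal rational
interpolation \cite{Pr} determines a denominator by minimizing the norm of a
combination of snapshots, and so also has output-dependent weights. Products of
parameters and states appear in the data-driven description of linear
parameter-varying systems \cite{VTHK}. Our estimator rests on the same
algebraic principle as these methods. We are not aware of an earlier guarantee
that bounds the error of a non-intrusive method, trained on independent samples
in several parameters, by the widths of the solution set.

\paragraph{Tools}
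We pass from a leave-one-out count to a high-probability bound by the forward
and backward martingale argument of \cite{ACSZ}. We propagate smallness by
combining the ray argument of Brudnyi and Ganzburg \cite{BG} with the
two-constants theorem; see \cite{Ve} for an estimate of this type. The width
bound for analytic data uses the geometric partitions of $hp$-approximation
\cite{Sc} and a version of the parameter trick for analyticity \cite{An}.

\section{Setting}\label{sec:setting}

\subsection{Operator learning}

Let $\X=[-1,1]^P$, let $\mu_0$ be the uniform probability measure on $\X$, and
let $V$ be a real separable Hilbert space. A target $F_*\colon\X\to V$ is
observed through
\[
y_i=F_*(x_i)+\varepsilon_i,\qquad \norm{\varepsilon_i}\le L,
\qquad i=1,\dots,N.
\]
The inputs $x_i$ are independent with law $\mu$. The perturbations
$\varepsilon_i$ need not be independent or centered. We write
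$\norm{F}_\infty=\sup_{x\in\X}\norm{F(x)}$, which dominates the norm of
$L^2(\mu;V)$. Some of the results use the following condition.

\begin{assumption}[Density bounded below]\label{as:density}
There is $0<\omega\le1$ such that $\mu\ge\omega\mu_0$.
\end{assumption}

\subsection{Parametric PDEs}

The main example is
\begin{equation}\label{eq:pde}
-\nabla\cdot(a(x,\cdot)\nabla u)=f\ \text{ in }\Omega,\qquad
u|_{\partial\Omega}=0,\qquad
a(x,s)=\phi_0(s)+\sum_{p=1}^Px_p\phi_p(s).
\end{equation}

\begin{assumption}[Uniform ellipticity]\label{as:pde}
The domain $\Omega\subset\R^d$ is a bounded Lipschitz polytope,
$0\ne f\in L^2(\Omega)$, $\phi_p\in L^\infty(\Omega)$, and
$0<a_{\min}\le a(x,\cdot)\le a_{\max}$ almost everywhere for each $x\in\X$.
\end{assumption}

Here $V=H_0^1(\Omega)$ with norm $\norm{\nabla\cdot}_{L^2}$, and $\Fell(x)$
denotes the weak solution. For a closed subspace $V_h\subseteq V$, let
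$\Fell_h(x)$ be the Galerkin solution and put
\[
e_h=\norm{\Fell-\Fell_h}_\infty .
\]
Exact data correspond to $V_h=V$. In \cite{AHRS}, it is further assumed that
$d\le3$, that $\Omega$ is convex and that the $\phi_p$ are Lipschitz, so that
$e_h\le Ch$ for first-order elements. The error is measured there in a space
into which $V$ embeds continuously, so our bounds apply to it as well.

The fastest rates require more regularity in the spatial variable.

\begin{assumption}[Piecewise analytic data]\label{as:analytic}
There are a finite conforming simplicial triangulation $\mathcal T$ of
$\overline\Omega$ and $\sigma,B>0$ with the following property. For each
$x\in\X$ and $T\in\mathcal T$, the restrictions of $a(x,\cdot)$ and $f$ to the
interior of $T$ extend holomorphically to the $\sigma$-neighborhood of $T$ in
$\C^d$, with modulus at most $B$.
\end{assumption}

This covers piecewise constant coefficients. It also covers, for every $P$, the
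trigonometric coefficients and constant source of \cite[Section~7.2]{AHRS},
with constants that may depend on $P$.

\subsection{Affine inverses and their widths}

For $0<\rho\le1$, let $\X_\rho$ be the set of $z\in\C^P$ with
$|z-x|_\infty\le\rho$ for some $x\in\X$. Spaces and operators are complexified
when needed.

\begin{definition}\label{def:affine}
Let $A(z)=A_0+\sum_{p=1}^Pz_pA_p$ with bounded operators $A_p$ on $V$, and let
$b\in V$. We call $F_*(x)=A(x)^{-1}b$ an \emph{affine inverse} with constants
$0<\rho\le1$, $\kappa\ge1$ and $M>0$ if $A(z)$ is invertible with
$\norm{A(z)^{-1}b}\le M$ for all $z\in\X_\rho$, and
\begin{equation}\label{eq:kappa}
\Big\|A(x)^{-1}\sum_{p=1}^PA_pv_p\Big\|
\le\kappa\Big(\frac1P\sum_{p=1}^P\norm{v_p}^2\Big)^{1/2},
\qquad x\in\X,\quad v_p\in V.
\end{equation}
\end{definition}

By compactness, such constants exist whenever $A(x)$ is invertible for every
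$x\in\X$. In particular, the definition includes all the maps of
\cite[Proposition~4.2]{AHRS}. The Kolmogorov widths of the range of a map $F$
are
\[
\kw_n(F)=\inf_{\dim W\le n}\ \sup_{x\in\X}\dist(F(x),W),\qquad n\ge0,
\]
where $W$ runs over linear subspaces of $V$. An estimator with values in the
span of $N$ outputs has uniform error at least $\kw_N(F_*)$.

\section{Output-dependent kernels for affine inverses}\label{sec:kernel}

For a query point $x$, consider the positive semidefinite kernel on
$\X\times V$ given by
\[
k_x\big((x',y'),(x'',y'')\big)=\frac1P\ip{x'-x,x''-x}_{\R^P}\ip{y',y''}_V.
\]
Let $G(x)$ be its Gram matrix on the training pairs. For $\lambda\ge0$, define
\begin{equation}\label{eq:estimator}
\Delta(x)^2=\min_{\alpha\in\R^N,\ \sum_i\alpha_i=1}
\big\{\alpha^\top G(x)\alpha+\lambda|\alpha|^2\big\},
\qquad
\hat F(x)=\sum_{i=1}^N\alpha_i(x)y_i,
\end{equation}
where $\alpha(x)$ is the minimizer of least Euclidean norm. If
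$G(x)+\lambda I$ is invertible, $\alpha(x)$ is proportional to
$(G(x)+\lambda I)^{-1}\mathbf 1$. The weights use only the inputs and the
inner products of the outputs. Unlike in kernel ridge regression, the
$N\times N$ matrix changes with the query point.

\begin{proposition}[Pointwise error bound]\label{prop:certificate}
Let $F_*$ be an affine inverse and let $\lambda\ge4NL^2$. Then
\[
\norm{F_*(x)-\hat F(x)}\le2\kappa\,\Delta(x),\qquad x\in\X.
\]
\end{proposition}

\begin{proof}
Write $x\otimes v=(x_pv)_{p=1}^P\in V^P$ and $u_i=F_*(x_i)$. For
$v=(v_i)\in V^N$, set
\[
\mathcal R_x(\alpha;v)=P^{-1/2}\sum_i\alpha_i(x_i-x)\otimes v_i.
\]
Then $\alpha^\top G(x)\alpha=\norm{\mathcal R_x(\alpha;y)}^2$. Since
$|x_i-x|\le2\sqrt P$ and $\sum_i|\alpha_i|\le\sqrt N|\alpha|$,
\begin{equation}\label{eq:noise}
\norm{\mathcal R_x(\alpha;\varepsilon)}\le\sqrt\lambda\,|\alpha|,
\qquad
\Big\|\sum_i\alpha_i\varepsilon_i\Big\|\le\tfrac12\sqrt\lambda\,|\alpha|.
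\end{equation}
If $\sum_i\alpha_i=1$, then $A(x)F_*(x)=b=\sum_i\alpha_iA(x_i)u_i$. Hence
\[
A(x)\Big(F_*(x)-\sum_i\alpha_iu_i\Big)
=\sum_{p=1}^PA_p\sum_i\alpha_i(x_{i,p}-x_p)u_i.
\]
For $\alpha=\alpha(x)$, inequalities \eqref{eq:kappa} and \eqref{eq:noise} give
\begin{align*}
\norm{F_*(x)-\hat F(x)}
&\le\kappa\norm{\mathcal R_x(\alpha;u)}+\tfrac12\sqrt\lambda\,|\alpha|\\
&\le\kappa\norm{\mathcal R_x(\alpha;y)}
+(\kappa+\tfrac12)\sqrt\lambda\,|\alpha|.
\end{align*}
The Cauchy--Schwarz inequality and $\kappa\ge1$ finish the proof.
\end{proof}

\begin{example}[Constant coefficients]\label{ex:constant}
For $t\in\X$, take $f=1$ and $a_t(x)=1-\ip{t,x}/(2P)\in[\frac12,\frac32]$ in
\eqref{eq:pde}. The solution operator is $F_t(x)=u_0/a_t(x)$, where $u_0$ is the
solution for $a=1$. Suppose that the data are exact, $\lambda=0$, and $P+1$ of
the inputs are affinely independent. Write $x=\sum_i\gamma_ix_i$ with
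$\sum_i\gamma_i=1$. The weights $\alpha_i=\gamma_ia_t(x_i)/a_t(x)$ sum to one
and satisfy $\mathcal R_x(\alpha;y)=0$. Thus $\Delta=0$ and $\hat F=F_t$.
\end{example}

\section{Widths for parametric PDEs}\label{sec:widths}

We first check that the exact and the discrete solution operators fit
Definition~\ref{def:affine}, with the same constants.

\begin{lemma}\label{lem:constants}
Under Assumption~\ref{as:pde}, for every closed subspace $V_h\subseteq V$, the
map $\Fell_h$ is an affine inverse on $V_h$ with
\[
\rho=\frac{a_{\min}}{a_{\max}},\qquad
\kappa=\frac{\sqrt P}{\rho},\qquad
M=\frac{2\norm{f}_{H^{-1}}}{a_{\min}}.
\]
It is holomorphic and bounded by $M$ on the polydisc $|z|_\infty\le1+\rho$.
\end{lemma}

\begin{proof}
Define $A_p$ and $b$ by $\ip{A_pu,v}=\int_\Omega\phi_p\nabla u\cdot\nabla v$
and $\ip{b,v}=\int_\Omega fv$ for $u,v\in V_h$. Ellipticity at the vertices of
$\X$ gives, almost everywhere,
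\[
\sum_{p\ge1}|\phi_p|\le\min\{\phi_0-a_{\min},\,a_{\max}-\phi_0\}
\le a_{\max}/2.
\]
On the polydisc, therefore,
$\operatorname{Re}a(z,\cdot)\ge a_{\min}-\rho a_{\max}/2=a_{\min}/2$, and the
Lax--Milgram theorem gives invertibility and the bound $M$. Finally,
$\norm{A(x)^{-1}}\le1/a_{\min}$ on $\X$, and
\[
\Big\|\sum_{p\ge1}A_pv_p\Big\|
\le\Big\|\sum_{p\ge1}\phi_p\nabla v_p\Big\|_{L^2}
\le a_{\max}\Big(\sum_{p\ge1}\norm{v_p}^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The widths can be estimated through regularity in either $x$ or $s$.

\begin{proposition}[Widths of the solution set]\label{prop:widths}
Let Assumption~\ref{as:pde} hold and let $n\ge0$.
\begin{enumerate}[label=(\roman*)]
\item For every $V_h$,
\[
\kw_n(\Fell_h)\le D_{n,h}:=
\min\Big\{\frac{4M}{\rho}(1+\rho)^{-n^{1/P}},\ \kw_n(\Fell)+e_h\Big\}.
\]
\item If $\norm{\nabla a(x,\cdot)}_{L^\infty}\le B$ for all $x$, then
$\kw_n(\Fell)\le C(n+1)^{-1/d}$, where $C$ depends only on $\Omega$, $B$,
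$a_{\min}$ and $\norm f_{L^2}$.
\item Under Assumption~\ref{as:analytic},
$\kw_n(\Fell)\le C\exp(-cn^{1/(2d)})$, where $c,C>0$ depend only on
$\mathcal T$, $\sigma$, $B$ and $a_{\min}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The $j$th Taylor coefficient of $t\mapsto\Fell_h(tx)$ is a homogeneous
polynomial of degree $j$ in $x$, of norm at most $M(1+\rho)^{-j}$ on $\X$. The
terms with $j<m$ take values in a fixed space of dimension at most $m^P$. Take
$m=\lfloor n^{1/P}\rfloor$ and sum the tail. The second bound is the triangle
inequality. By orthogonal projection, widths of subsets of $V_h$ are the same
in $V_h$ and in $V$.

(ii) Testing the equation with $v/a$ shows that $u=\Fell(x)$ solves the Poisson
problem with source $(f+\nabla a\cdot\nabla u)/a$. This source is bounded in
$L^2$, uniformly in $x$. The distance in $V$ from $u$ to the span of the first
$n$ Dirichlet eigenfunctions is thus at most $C\Lambda_{n+1}^{-1/2}$, and the
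eigenvalues satisfy $\Lambda_j\ge c_\Omega j^{2/d}$ by Weyl's law.

(iii) See Appendix~\ref{app:widths}.
\end{proof}

Parts (i) and (ii) are standard; compare \cite{CD}. Part (iii) is of the type
known from $hp$-approximation, which gives the better exponent $1/3$ on
polygons \cite{Sc}. We include a direct proof that covers every $d$ and shows
the uniformity of the constants.

\section{Overview of the main results}\label{sec:overview}

Let $\hat F_h$ denote the estimator \eqref{eq:estimator} with $\lambda=0$ and
data $y_i=\Fell_h(x_i)$. This one estimator satisfies all the following bounds.

\begin{theorem}[Main results]\label{thm:main}
Let Assumption~\ref{as:pde} hold and let $0<\eta<1$.
\begin{enumerate}[label=(\roman*)]
\item Under Assumption~\ref{as:density}, for every $0<\theta<1$ there are
$c,C>0$, independent of $N$, $h$ and $\eta$, such that for
$N\ge C\log(e/\eta)$, with probability at least $1-\eta$,
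\begin{equation}\label{eq:main1}
\norm{\Fell-\hat F_h}_\infty\le e_h+
C\min\Big\{\exp(-cN^{1/P}),\
\big(\kw_{\lfloor cN\rfloor}(\Fell)+e_h\big)^\theta\Big\}.
\end{equation}

\item If Assumption~\ref{as:analytic} holds as well, then on the same event,
with constants of the same kind,
\begin{equation}\label{eq:main2}
\norm{\Fell-\hat F_h}_\infty\le
C\Big[\exp\big(-cN^{1/(2d)}\big)+e_h^\theta\Big].
\end{equation}

\item Let Assumptions~\ref{as:density} and~\ref{as:analytic} hold, let the data
be exact, and let $0<\tau\le\frac12$. Then
$\norm{\Fell-\hat F_h}_\infty\le\tau$ with probability at least $1-\eta$ if
\[
N\ge C\Big[P\big(\log(2P)\log(P/\tau)\big)^{2d}+\log(1/\eta)\Big].
\]
Here $C$ depends only on $\omega$, $\mathcal T$, $\sigma$, $B$ and $a_{\min}$,
and not on $P$.

\item For an arbitrary distribution $\mu$, $N\ge2$ and $n\ge0$, with
probability at least $1-\eta$,
\[
\norm{\Fell(x)-\hat F_h(x)}\le
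13\sqrt P\,\frac{a_{\max}}{a_{\min}}\big(\kw_n(\Fell)+e_h\big)
\]
outside a set of inputs of $\mu$-measure at most
$8\big((P+1)n+\log(e/\eta)\big)/N$.
\end{enumerate}
\end{theorem}

The first term of the minimum in \eqref{eq:main1} shows that our estimator
satisfies \eqref{eq:source} for every $q>P$, in the uniform norm and under
weaker hypotheses. The second term is the main point: the estimator adapts to
the widths of the particular solution set, without knowing them. For exact data
it gives
\[
\kw_N(\Fell)\le\norm{\Fell-\hat F_h}_\infty
\le C\,\kw_{\lfloor cN\rfloor}(\Fell)^\theta .
\]
When $P>2d$, no fixed scalar kernel achieves the rate in \eqref{eq:main2} over
the problems covered by part~(ii); see Proposition~\ref{prop:linear}.

\begin{remark}[Mesh size and sample size]\label{rem:coupling}
Suppose that $e_h\le Ch$ and that Assumption~\ref{as:analytic} holds. For fixed
$P$ and $\eta$, accuracy $\tau$ is reached with $N\asymp\log^{2d}(1/\tau)$ and
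$h\asymp\tau^{1/\theta}$, for any $\theta<1$. The bound \eqref{eq:source} asks
for $N\asymp\log^q(1/\tau)$, $q>2P$, and $h\asymp\tau$. For $\theta$ close to
one, our constants can be exponential in $P$. Part~(iii) avoids this by taking
$\theta$ of order $1/\log(2P)$, which for Galerkin data requires a finer mesh.
\end{remark}

\section{Error analysis}\label{sec:analysis}

We first treat a general affine inverse and then specialize to
\eqref{eq:pde}.

\subsection{The lifted target}

Define
\[
\Phi(x)=\big(F_*(x),\,P^{-1/2}x\otimes F_*(x)\big)\in V^{P+1}.
\]
For a finite nonempty set $I$ of sample indices, put
\[
r_I(x)^2=\min_{\sum_{i\in I}\alpha_i=1}
\Big\{\Big\|\Phi(x)-\sum_{i\in I}\alpha_i\Phi(x_i)\Big\|^2
+\lambda|\alpha|^2\Big\},
\]
and abbreviate $r_i=r_{\{1,\dots,i\}}$. Equivalently, $r_I(x)$ is the distance
in $V^{P+1}\oplus\ell^2$ from $(\Phi(x),0)$ to the affine hull of the vectors
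\[
v_i=\big(\Phi(x_i),\sqrt\lambda\,\mathbf e_i\big),\qquad i\in I,
\]
where $(\mathbf e_i)$ is the standard basis of $\ell^2$. This distance is
symmetric in the inputs indexed by $I$, and it does not increase when $I$
grows. We also set
\[
\delta_n=\big(2\kw_n(F_*)^2+\lambda\big)^{1/2},\qquad k_n=2(P+1)n+2.
\]

\begin{lemma}\label{lem:lift}
Let $\lambda\ge4NL^2$. For arbitrary inputs, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Delta(x)\le2r_N(x)$, and hence
$\norm{F_*(x)-\hat F(x)}\le4\kappa r_N(x)$, for all $x\in\X$.
\item If $|I|\ge2$ and $n\ge0$, fewer than $k_n$ indices $l\in I$ satisfy
$r_{I\setminus\{l\}}(x_l)>2\delta_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\alpha$ attain $r_N(x)$, and write
$\sum_i\alpha_i\Phi(x_i)-\Phi(x)=(v,w)\in V\times V^P$. With $u_i=F_*(x_i)$,
\[
\mathcal R_x(\alpha;u)=w-P^{-1/2}x\otimes v,
\]
which has norm at most $\sqrt2\norm{(v,w)}$. By \eqref{eq:noise},
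\[
\Delta(x)^2\le2\norm{\mathcal R_x(\alpha;u)}^2+3\lambda|\alpha|^2
\le4r_N(x)^2.
\]
Now apply Proposition~\ref{prop:certificate}.

(ii) Suppose that a set $J$ of $k_n$ such indices exists. Choose $W\subseteq V$
with $\dim W\le n$ so close to optimal that the $k_n$ strict inequalities
persist with $\delta_n$ replaced by
\[
\delta'=\Big(2\sup_x\dist(F_*(x),W)^2+\lambda\Big)^{1/2}.
\]
Each $v_l$ is within $\delta'$ of $W^{P+1}\times\{0\}$, a space of dimension at
most $(P+1)n$. By Lemma~\ref{lem:loo}, some $v_l$ with $l\in J$ is within
$2\delta'$ of the affine hull of $\{v_j:j\in J\setminus\{l\}\}$. This distance
equals $(r_{J\setminus\{l\}}(x_l)^2+\lambda)^{1/2}$, which is at least
$r_{I\setminus\{l\}}(x_l)$. This is a contradiction.
\end{proof}

\subsection{General error estimate}

For $0<\beta\le\frac12$, let
\begin{equation}\label{eq:theta}
\Theta(\beta)=\max\Big\{\frac{c_\rho}{\log(2P)},\
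1-C_\rho\beta^{1/(3P)}\Big\}\in(0,1),
\end{equation}
where $c_\rho$ and $C_\rho$ are the constants of Lemma~\ref{lem:smallness}.
They depend only on $\rho$.

\begin{theorem}[Learning affine inverses]\label{thm:general}
Let $F_*$ be an affine inverse with constants $\rho,\kappa,M$. Let $N\ge2$,
$4NL^2\le\lambda\le M^2$, $n\ge0$ and $0<\eta<1$, and put
\begin{equation}\label{eq:beta}
\beta=\frac8N\big((P+1)n+\log(e/\eta)\big).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item For every $\mu$, with probability at least $1-\eta$, the inequalities
\[
\norm{F_*(x)-\hat F(x)}\le2\kappa\Delta(x)\le8\kappa\delta_n
\]
hold outside a set of $\mu$-measure at most $\beta$.
\item If Assumption~\ref{as:density} holds and $\beta\le\omega/2$, then with
probability at least $1-\eta$,
\[
\norm{F_*-\hat F}_\infty\le16\kappa M\Big(\frac{\delta_n}{2M}\Big)^{\theta}
\qquad\text{for all }0<\theta\le\Theta(\beta/\omega).
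\]
\item For every $\mu$, if $m=\lfloor N/(2P+2)\rfloor\ge1$, then
\[
\E\norm{F_*-\hat F}_{L^2(\mu;V)}^2
\le\frac{160\kappa^2}{m+1}\sum_{j=0}^m\delta_j^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put
\[
p_i=\mu\{x:r_i(x)>2\delta_n\},\qquad
\xi_i=\mathbf 1\{r_{i-1}(x_i)>2\delta_n\},\qquad
S=\sum_{N/2<i\le N}\xi_i.
\]
Following \cite{ACSZ}, we estimate $S$ in both directions of time.

Let $\mathcal E_i$ be the $\sigma$-field of events that depend on the inputs
and are invariant under permutations of $x_1,\dots,x_i$. For $j>i$, the
variable $\xi_j$ is $\mathcal E_i$-measurable. By exchangeability,
$\E[\xi_i\mid\mathcal E_i]$ is the fraction of indices $l\le i$ with
$r_{\{1,\dots,i\}\setminus\{l\}}(x_l)>2\delta_n$. By Lemma~\ref{lem:lift}(ii),
this is at most $k_n/i$. Removing the factors $2^{\xi_i}=1+\xi_i$ in increasing
order of $i$ gives
\[
\E\,2^S\le\prod_{N/2<i\le N}(1+k_n/i)\le e^{k_n}.
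\]
In the other direction,
$\E[2^{-\xi_i}\mid x_1,\dots,x_{i-1}]=1-p_{i-1}/2\le e^{-p_{i-1}/2}$. The
product of the variables $2^{-\xi_i}e^{p_{i-1}/2}$ over $N/2<i\le N$ thus has
mean at most one. Since $p_{i-1}\ge p_N$,
\[
\E\big[2^{-S}e^{Np_N/4}\big]\le1.
\]
The Cauchy--Schwarz inequality yields $\E\,e^{Np_N/8}\le e^{k_n/2}$. By
Markov's inequality, $p_N\le\beta$ with probability at least $1-\eta$.
Proposition~\ref{prop:certificate} and Lemma~\ref{lem:lift}(i) now give the
claim.

(ii) Fix a sample with $p_N\le\beta$. Let $\Pi$ be the orthogonal projection
onto the span of $v_2-v_1,\dots,v_N-v_1$, and set
\[
g(z)=\frac1{4M}(I-\Pi)\big((\Phi(z),0)-v_1\big).
\]
This function is holomorphic near $\X_\rho$, and $\norm{g(x)}=r_N(x)/(4M)$ on
$\X$. On $\X_\rho$ we have $\norm{\Phi(z)}\le\sqrt5M$, and
$\norm{v_1}\le\sqrt3M$, so $\norm g\le1$. Moreover,
\[
\mu_0\{x:\norm{g(x)}>\delta_n/(2M)\}\le\beta/\omega\le\tfrac12,
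\qquad \delta_n/(2M)<1.
\]
Lemma~\ref{lem:smallness} gives $r_N\le4M(\delta_n/(2M))^\theta$ on all of
$\X$. Apply Lemma~\ref{lem:lift}(i).

(iii) Draw one more input $x_{N+1}$. Let $s_1\ge\dots\ge s_{N+1}$ be the
numbers $r_{\{1,\dots,N+1\}\setminus\{l\}}(x_l)$ in decreasing order. Comparison
with a single other input gives $s_1\le2\delta_0$, and
Lemma~\ref{lem:lift}(ii) gives $s_l\le2\delta_j$ for $l\ge k_j$. By
exchangeability,
\[
\E\,r_N(x_{N+1})^2=\frac1{N+1}\E\sum_ls_l^2
\le\frac{4(2P+3)}{N+1}\sum_{j=0}^m\delta_j^2
\le\frac{10}{m+1}\sum_{j=0}^m\delta_j^2.
\]
The last step uses $m+1\le N/(P+1)$. Lemma~\ref{lem:lift}(i) completes the
proof.
\end{proof}

With $\lambda=4NL^2$, arbitrary perturbations of size $L$, such as algebraic
solver errors, add at most $2\sqrt NL$ to $\delta_n$.

\subsection{Learning elliptic solution operators from Galerkin data}

Galerkin solutions are exact values of another affine inverse. We therefore do
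not have to treat the discretization error as noise.

\begin{theorem}[Learning from Galerkin data]\label{thm:pde}
Let Assumptions~\ref{as:density} and~\ref{as:pde} hold, and let
$\rho,\kappa,M$ be as in Lemma~\ref{lem:constants}. If the number $\beta$ in
\eqref{eq:beta} is at most $\omega/2$, then with probability at least $1-\eta$,
\begin{equation}\label{eq:pdebound}
\norm{\Fell-\hat F_h}_\infty\le e_h+16\kappa M(D_{n,h}/M)^\theta
\qquad\text{for all }0<\theta\le\Theta(\beta/\omega).
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:general}(ii) to $F_*=\Fell_h$ with $L=\lambda=0$. By
Proposition~\ref{prop:widths}(i), $\delta_n\le\sqrt2D_{n,h}$. Then add $e_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $0<\beta_0\le\frac12$, take
\[
n=\Big\lfloor\frac{\omega\beta_0N}{16(P+1)}\Big\rfloor,
\qquad N\ge\frac{16\log(e/\eta)}{\omega\beta_0}.
\]
Then $\beta\le\omega\beta_0$, so \eqref{eq:pdebound} holds for
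$\theta\le\Theta(\beta_0)$.

Given $\theta<1$, choose
$\beta_0=\min\{\frac12,((1-\theta)/C_\rho)^{3P}\}$. This proves (i).
Part~(ii) follows from (i), Proposition~\ref{prop:widths}(iii) and
$e_h\le2M$.

For (iii), take $a_{\max}=B$, $\beta_0=\frac12$ and $\theta=c_\rho/\log(2P)$.
With $e_h=0$, we obtain
\[
\norm{\Fell-\hat F_h}_\infty\le
C\sqrt P\exp\Big(-\frac{c\,n^{1/(2d)}}{\log(2P)}\Big),
\qquad n=\Big\lfloor\frac{\omega N}{32(P+1)}\Big\rfloor,
\]
where $c$ and $C$ do not depend on $P$. The stated condition on $N$ makes the
right-hand side at most $\tau$.

Part~(iv) is Theorem~\ref{thm:general}(i) for $\Fell_h$, since
$e_h+8\sqrt2\kappa D_{n,h}\le13\kappa(\kw_n(\Fell)+e_h)$.
\end{proof}

\begin{remark}[Lipschitz coefficients and arbitrary distributions]
In the situation of Proposition~\ref{prop:widths}(ii), which includes all the
PDEs of \cite{AHRS}, Theorem~\ref{thm:general}(iii) gives, for every $\mu$ and
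$N\ge2P+2$,
\[
\E\norm{\Fell-\hat F_h}_{L^2(\mu;V)}^2
\le CP\Big[(P/N)^{\min\{1,2/d\}}\log(N/P)+e_h^2\Big].
\]
The constant does not depend on $P$ or $\mu$, and the logarithm is needed only
for $d=2$.
\end{remark}

\subsection{Lower bounds}

Ridge regression with a fixed scalar kernel has the form
\begin{equation}\label{eq:linear}
\widetilde F(x)=\sum_{i=1}^Nw_i(x)y_i,
\end{equation}
where the functions $w_i\in L^2(\mu_0)$ depend only on the inputs. So do
polynomial least squares and interpolation on a prescribed sparse grid. Such
methods are slow even on the problems of Example~\ref{ex:constant}, which
satisfy Assumption~\ref{as:analytic} with common constants.

\begin{proposition}[Output-independent weights]\label{prop:linear}
If $N<\binom{P+m}{m}$, then for all inputs and every method of the form
\eqref{eq:linear}, the estimates $\widetilde F_t$ obtained from exact values of
$F_t$ satisfy
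\[
\int_\X\norm{F_t-\widetilde F_t}_{L^2(\mu_0;V)}^2\,d\mu_0(t)
\ge\norm{u_0}^2(72P^2)^{-2m}.
\]
Consequently, for random inputs and each $N$, some $F_t$ has root-mean-square
error at least $\norm{u_0}\exp(-C_PN^{1/P})$.
\end{proposition}

\begin{proof}
Norms and inner products of scalar functions are those of $L^2(\mu_0)$. By a
dimension count, there is a polynomial $q=\sum_{|\nu|\le m}q_\nu x^\nu$ of norm
one that is orthogonal to all the $w_i$. Let $K$ be the integral operator with
kernel
\[
\frac1{a_t(x)}=\sum_\nu\frac{|\nu|!}{\nu!}(2P)^{-|\nu|}t^\nu x^\nu.
\]
Integrating the error against $q$ shows that its norm is at least
$\norm{u_0}\,|(Kq)(t)|$. Since $1=\sum_\nu q_\nu\ip{q,x^\nu}$,
\[
\norm{Kq}\ge\ip{Kq,q}\ge(2P)^{-m}\sum_{|\nu|\le m}\ip{q,x^\nu}^2
\ge(2P)^{-m}\Big(\sum_\nu q_\nu^2\Big)^{-1}.
\]
By Laplace's integral formula, the orthonormal Legendre polynomial of degree
$j$ has squared modulus at most $(2j+1)(1+\sqrt2)^{2j}\le18^j$ on the unit
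circle. The Legendre expansion of $q$ has at most $(2P)^m$ terms, so
$|q|^2\le(36P)^m$ on the unit torus. Parseval's identity gives
$\sum_\nu q_\nu^2\le(36P)^m$, which proves the first claim. For the second,
take $m=\lceil PN^{1/P}\rceil$ and use Fubini's theorem.
\end{proof}

For $\mu=\mu_0$, exact data and $\kw_n(F_*)=0$, Theorem~\ref{thm:general}(ii)
gives exact recovery with probability at least $1-\eta$ once
$N\ge16((P+1)n+\log(e/\eta))$. No estimator can improve the order $Pn$.

\begin{proposition}[The order $Pn$ is necessary]\label{prop:order}
Let $V=\R^n$ and $N<P(n+1)/2$. For every $\mu$ and every Borel estimator with
values in $C(\X;V)$, there is an affine inverse, with $A(x)$ symmetric and
$\frac12I\le A(x)\le\frac32I$ on $\X$, that is recovered exactly from $N$ exact
samples with probability zero.
\end{proposition}

\begin{proof}
For a tuple $\mathbf A=(A_1,\dots,A_P)$ of symmetric matrices with
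$\sum_p\norm{A_p}<\frac12$, let
$F_{\mathbf A}(x)=(I+\sum_px_pA_p)^{-1}\mathbf 1$. If $A_1$ is diagonal with
distinct entries $a_j$ and the other matrices vanish, the $Pn$ functions
$x_pF_{\mathbf A,j}(x)=x_p/(1+a_jx_1)$ are linearly independent. Independence
persists on an open ball $\mathcal O$ of tuples. The map
$\mathbf A\mapsto F_{\mathbf A}$ is injective on $\mathcal O$, because
$F_{\mathbf A}=F_{\mathbf A'}$ implies
$\sum_px_p(A_p-A_p')F_{\mathbf A}(x)=0$.

Fix the inputs. The data map $\mathcal O\to\R^{nN}$ is real analytic, and
$nN<Pn(n+1)/2=\dim\mathcal O$. Off a closed null set its rank is maximal, and
there it is, in local coordinates, a projection with fibers of positive
dimension. By Fubini's theorem, a Borel set on which the data map is injective
is null. The set of tuples recovered exactly is such a set. Integrating over
the inputs shows that almost every $\mathbf A\in\mathcal O$ has the stated
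property.
\end{proof}

\appendix

\section{Auxiliary estimates}

\begin{lemma}[Leave-one-out distances]\label{lem:loo}
Let $k=2m+2$. Suppose that $v_1,\dots,v_k$ lie within distance $\delta$ of a
subspace of dimension at most $m$ of a real Hilbert space. Then some $v_i$ is
within distance $2\delta$ of the affine hull of the others.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the subspace. Let $Q$ be the
orthogonal projection of $\R^k$ onto
\[
\Big\{\gamma:\ \sum_j\gamma_j=0,\ \ \sum_j\gamma_j\Pi v_j=0\Big\}.
\]
Then $\operatorname{tr}Q\ge k-m-1=k/2$, so $\sum_iQ_{ii}^2\ge k/4$. Let $s_i$
be the distance from $v_i$ to the affine hull of the others. If $Q_{ii}>0$, the
numbers $-Q_{ij}/Q_{ii}$, $j\ne i$, sum to one. Hence, for every $i$,
\[
Q_{ii}s_i\le\Big\|\sum_jQ_{ij}v_j\Big\|
=\Big\|\sum_jQ_{ij}(v_j-\Pi v_j)\Big\|.
\]
As $Q$ is a contraction,
$\sum_iQ_{ii}^2s_i^2\le\sum_j\norm{v_j-\Pi v_j}^2\le k\delta^2$. Therefore
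$\min_is_i\le2\delta$.
\end{proof}

\begin{lemma}[Propagation of smallness]\label{lem:smallness}
For $0<\rho\le1$, there are $0<c_\rho<\log2$ and $C_\rho>0$ with the following
property, for every $P$. Let $g$ be holomorphic near $\X_\rho$, with values in
a Hilbert space and $\norm g\le1$ on $\X_\rho$. If $0\le\delta<1$ and
$\mu_0\{\norm g>\delta\}\le\beta\le\frac12$, then
$\norm g_\infty\le\delta^{\Theta(\beta)}$, with $\Theta$ as in
\eqref{eq:theta}.
\end{lemma}

\begin{proof}
By taking limits, it suffices to treat $\delta>0$ and an interior point $x$ of
$\X$. For a unit vector $\xi$, let $\ell(\xi)$ be the length of the segment
from $x$ to $\partial\X$ in direction $\xi$. Let $b(\xi)$ be the fraction of
this segment on which $\norm g>\delta$. In polar coordinates about $x$, the
weight $r^{P-1}$ is nondecreasing, and so
\[
\int b(\xi)^P\ell(\xi)^P\,d\xi\le P\,\big|\{\norm g>\delta\}\cap\X\big|
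\le\beta\int\ell(\xi)^P\,d\xi.
\]
Thus some segment $[x,x']$ has $b(\xi)\le\beta^{1/P}$. Parametrize it by
$\gamma(t)=\frac12(x+x')+\frac t2(x-x')$. The compact set
$E=\{t\in[-1,1]:\norm{g(\gamma(t))}\le\delta\}$ satisfies
\[
|E|\ge2(1-\beta^{1/P})\ge2(1-2^{-1/P})\ge1/P.
\]

Let $D$ be the open ellipse with foci $\pm1$ and minor semiaxis $\rho$. Its
points are within $\rho$ of $[-1,1]$, so $\gamma(\overline D)\subseteq\X_\rho$.
Let $\mathcal G$ be the positive Green function of $D$. Since $D$ has diameter
less than $4$, we have $\mathcal G(t,s)\le\log(4/|t-s|)$. Also
$\mathcal G(1,s)\ge g_\rho>0$ on $[-1,1]$, by compactness. For a positive
$w\in L^{3/2}(-1,1)$, the potential
\[
U(t)=\int_E\mathcal G(t,s)w(s)\,ds
\]
is continuous on $\overline D$, harmonic off $E$ and zero on $\partial D$. The
function $\log\norm{g\circ\gamma}+\log(1/\delta)\,U/\max U$ is subharmonic on
$D\setminus E$ and nonpositive on $E\cup\partial D$. By the maximum principle,
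\[
\norm{g(x)}\le\delta^{U(1)/\max U}.
\]

First take $w=1$. Then $U(1)\ge g_\rho|E|$, while rearrangement gives
$\max U\le|E|\log(8e/|E|)$. The exponent is therefore at least
$g_\rho/\log(8eP)\ge c_\rho/\log(2P)$.

Next take the arcsine density $w(s)=1/(\pi\sqrt{1-s^2})$, and let
$R=\rho+\sqrt{1+\rho^2}$. The Green potential of $w$ over the whole interval is
$\log R-\log|t+\sqrt{t^2-1}|$, with the branch of modulus at least one. Hence
$\max U\le\log R$. Since $w(s)\log(4/(1-s))$ belongs to $L^{3/2}$, H\"older's
inequality gives
\[
U(1)\ge\log R-\int_{[-1,1]\setminus E}w(s)\log\frac4{1-s}\,ds
\ge\log R-C\beta^{1/(3P)}.
\]
This is the second exponent in \eqref{eq:theta}.
\end{proof}

\section{Widths for piecewise analytic data}\label{app:widths}

We use the higher integrability theorem of Meyers \cite{Me}, in the version for
Lipschitz domains due to Gr\"oger \cite{Gr}. It states that there are $p_0>2$
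and $C$, depending only on $\Omega$ and the ellipticity bounds, such that the
weak solution of \eqref{eq:pde} with bounded $f$ satisfies
\begin{equation}\label{eq:meyers}
\norm{\nabla u}_{L^{p_0}}\le C\norm f_{L^\infty}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:widths}(iii)]
Fix $x$, and write $a=a(x,\cdot)$ and $u=\Fell(x)$. All constants below depend
only on $\mathcal T$, $\sigma$, $B$ and $a_{\min}$.

\emph{Step 1: deformations of the domain.}
Let $S$ be a $d$-simplex of the barycentric subdivision of $\mathcal T$. Its
vertices $s_0,\dots,s_d$ are the barycenters of faces
$T_0\subset\dots\subset T_d$ with $\dim T_j=j$. Use the affine coordinates
\[
s(t)=s_0+\sum_{j=1}^dt_j(s_j-s_{j-1}),
\]
in which $S=\{1\ge t_1\ge\dots\ge t_d\ge0\}$. For $\zeta\in\C^d$, let
$\Psi_\zeta\colon\overline\Omega\to\C^d$ be affine on each simplex of the
subdivision, send $s_i$ to $s_i+\sum_{j=1}^i\zeta_j(s_j-s_{j-1})$, and fix all
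other vertices. On $S$ it acts by
\[
t\longmapsto(1+\zeta)t:=\big((1+\zeta_j)t_j\big)_{j=1}^d.
\]
It depends affinely on $\zeta$, and
$\norm{\Psi_\zeta-\mathrm{id}}_{W^{1,\infty}}\le C|\zeta|_\infty$.

For small real $\zeta$, the image of $s_i$ remains in the relative interior of
$T_i$. Any choice of one relatively interior point in each face defines a
subdivision isomorphic to the barycentric one. Hence $\Psi_\zeta$ is then a
bi-Lipschitz homeomorphism of $\overline\Omega$ that maps each simplex of
$\mathcal T$ onto itself.

\emph{Step 2: holomorphic dependence on the deformation.}
Let $J_\zeta=D\Psi_\zeta$. For small real $\zeta$, the function
$u_\zeta=u\circ\Psi_\zeta\in H_0^1(\Omega)$ solves the Dirichlet problem with
coefficient and source
\[
(a\circ\Psi_\zeta)(\det J_\zeta)J_\zeta^{-1}J_\zeta^{-\top},
\qquad (f\circ\Psi_\zeta)\det J_\zeta.
\]
By Assumption~\ref{as:analytic}, applied on each $T\in\mathcal T$, these are
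bounded holomorphic $L^\infty$-valued functions of $\zeta$ near a polydisc
$|\zeta|_\infty\le r_0$. By Cauchy's estimates, we may decrease $r_0$ so that
the coefficient stays within $a_{\min}/2$ of $aI$ in operator norm. The
Lax--Milgram theorem then extends $u_\zeta$ to a bounded holomorphic function
with values in $H_0^1$.

Expand $J_\zeta^{-\top}\nabla u_\zeta=\sum_\nu W_\nu\zeta^\nu$ in $L^2$. For
real $\zeta$, the left-hand side is $(\nabla u)\circ\Psi_\zeta$. Parseval's
identity shows that
\[
H(t)^2:=\sum_\nu r_0^{2|\nu|}|W_\nu(t)|^2
\qquad\text{satisfies}\qquad\int_SH^2\le C.
\]
By Fubini's theorem and the Cauchy--Schwarz inequality, for almost every
$t\in S$ and every $m\ge1$,
\begin{equation}\label{eq:taylor}
\Big|(\nabla u)\big((1+\zeta)t\big)-\sum_{|\nu|\le m}W_\nu(t)\zeta^\nu\Big|^2
\le H(t)^2\sum_{|\nu|>m}4^{-|\nu|}\le2^{d-m}H(t)^2
\end{equation}
for almost every real $\zeta$ with $|\zeta|_\infty\le r_0/2$.

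\emph{Step 3: piecewise polynomial approximation.}
Put $q=1+r_0/2$, and consider the $m^d$ boxes
$Q=\prod_j(q^{-l_j-1},q^{-l_j}]$ with $0\le l_j<m$. If $|Q\cap S|>0$, choose
$t\in Q\cap S$ for which \eqref{eq:taylor} holds and $H(t)^2$ is at most its
mean over $Q\cap S$. Every point of $Q$ has the form $(1+\zeta)t$ with
$|\zeta|_\infty\le r_0/2$. Thus $\nabla u$ is approximated on $Q\cap S$ by a
polynomial field of degree at most $m$, with squared $L^2$ error at most
$2^{d-m}\int_{Q\cap S}H^2$. These errors sum to at most $C2^{-m}$.

The rest of $S$ lies in $\{t_d\le q^{-m}\}$ and has volume at most $Cq^{-m}$.
By \eqref{eq:meyers} and H\"older's inequality, the $L^2$ norm of $\nabla u$
there is at most $Cq^{-m(1/2-1/p_0)}$.

Repeating this for each $S$, we find that $\nabla u$ lies within $Ce^{-cm}$ of
a space of discontinuous piecewise polynomial fields. This space has dimension
at most $Cm^{2d}$ and does not depend on $x$. Its orthogonal projection onto
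$\nabla H_0^1(\Omega)$ approximates $\nabla u$ at least as well. Hence
$\kw_n(\Fell)\le Ce^{-cm}$ whenever $n\ge Cm^{2d}$, which proves the claim.
\end{proof}

\end{document}
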